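# Response Reversals in Bayes Estimators of the Potency Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In quantal bioassay, changing one response from negative to positive can lower the Bayes estimate of the potency curve. Under a Dirichlet process prior with a continuous prior mean the fall can be arbitrarily close to 1, although the linear Bayes estimate always rises. We ask which priors avoid such reversals in every design. Suppose that the prior mean is continuous and that the response probabilities have densities which are locally bounded, locally uniformly in the dose. We show that reversals are avoided if and only if the curve is a monotone function of a single random parameter. The density bound can be replaced by a Hölder condition of order greater than 1/2 on the marginal distribution functions, but not by one of order less than 1/2. A bound of sharp order is given for finitely many doses.

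*Some key words:* Affiliation; Bayesian nonparametric estimation; Dirichlet process; Quantal bioassay; Rank correlation; Total positivity.

## 1. INTRODUCTION

An estimate of a potency curve may be monotone in two senses. It may increase with the dose, and it may increase with the number of subjects who respond. Every Bayes estimator has the first property. This paper studies the second.

Groups of $n_1,\dots,n_L$ subjects are treated at doses $t_1<\dots<t_L$. Given the potency curve $F$, the numbers $k_i$ of positive responses are independent binomial variables with probabilities $F(t_i)$. The curve is a random distribution function with mean $F_0$. Under integrated squared error loss its Bayes estimator is $\hat F(t\mid k)=E\{F(t)\mid k\}$. Writing $e_i$ for the $i$th unit vector, we say that a *reversal* occurs if
$$\hat F(t_j\mid k+e_i)<\hat F(t_j\mid k)$$
for some $i,j$ and some outcome $k$ with $k_i<n_i$. One more death then makes some dose appear safer.

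Antoniak (1974) derives $\hat F$ for two doses under the prior of Ferguson (1973). Kuo (1988) proposes the linear Bayes estimator as an approximation, and notes that it need not increase with the dose. Table 1 in the report version of that paper shows, without comment, that the exact rule has the other defect. With $n_1=n_2=3$ and $k_1=0$, the Bayes estimate at $t_1$ falls from 0.0419 to 0.0415 when $k_2$ rises from 2 to 3. Can this be prevented by a better nonparametric prior?

Similar effects are known in mental testing. Hooker, Finkelman and Schwartzman (2009) and Jordan and Spiess (2012) show that a correct answer can lower an estimated ability in models with several abilities. Hooker (2010) shows that a correlated prior can cause this even when the likelihood factorizes, as it does here. Those results concern specified finite-dimensional models. Junker and Ellis (1997) characterize one-parameter monotone models by conditional association together with a condition of vanishing conditional dependence. Cheung (2005) studies a related requirement, coherence, on the decisions made in dose finding.

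Our main result, Theorem 4, assumes no parametric form, Markov property or smoothness of the curves. It says that, under continuity of $F_0$ and a regularity condition on the one-dimensional marginal distributions, the only priors without reversals are ordered one-parameter families. These are the models used in the continual reassessment method of O'Quigley, Pepe and Fisher (1990).

The reason is a conflict between two orders of magnitude. Absence of reversals forces total positivity. Total positivity forces the mean squared change in the rank of $F(t)$ to be subadditive in $t$, up to a factor 4. For monotone curves with regular marginals, these squared changes sum to zero in the limit of a fine partition. Hence the rank cannot change at all.

Section 2 relates reversals to total positivity, and Section 3 treats the Dirichlet prior. The rank inequality is derived in Section 4 and the characterization in Section 5. Section 6 shows that the conditions and rates are sharp. A numerical example is given in Section 7.

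## 2. PRELIMINARY WORK

Doses lie in an interval $T$. We assume throughout that $\mathrm{pr}\{0<F(s),\,F(t)<1\}>0$ for $s\le t$ in $T$, so that every outcome has positive probability. Empty groups are allowed. The word increasing is used in the weak sense.

A function $p\ge0$ of several ordered variables is *multivariate totally positive of order two*, or MTP$_2$, if
$$p(x)p(y)\le p(x\vee y)\,p(x\wedge y). \tag{2.1}$$
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We call a random vector *affiliated* if its cell probabilities satisfy (2.1) whenever each axis is divided into finitely many intervals. We need the following standard facts; see Karlin and Rinott (1980) and Milgrom and Weber (1982).

(P1) Affiliation is preserved by deleting or repeating coordinates, by increasing transformations of single coordinates, and by conditioning on a product of intervals. Products of MTP$_2$ functions are MTP$_2$, and so is any nonnegative function of one coordinate.

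(P2) Bounded increasing functions of an affiliated vector have nonnegative covariance. If $A$ and $A'$ are products of intervals, then $\mathrm{pr}(A)\,\mathrm{pr}(A')\le \mathrm{pr}(A\vee A')\,\mathrm{pr}(A\wedge A')$.

(P3) A vector with an MTP$_2$ density or probability function is affiliated. For a strictly positive function on a finite grid, it suffices to check (2.1) for $x=k+e_i$, $y=k+e_j$, $i\ne j$.

(P4) Affiliation is preserved by convergence in distribution. Indeed, (2.1) passes to the limit when the division points are not atoms of the limit, and other divisions can be approximated by these.

The sufficiency in the next lemma is the familiar monotonicity of conditional expectations under affiliation.

**Lemma 1:** There is no reversal at the doses $t_1,\dots,t_L$, whatever the group sizes, if and only if $(F(t_1),\dots,F(t_L))$ is affiliated.

PROOF. Let $E^*$ denote expectation given all responses except the one to be changed, and put $p=E^*F(t_i)$. Then
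$$\hat F(t_j\mid k+e_i)-\hat F(t_j\mid k)=\frac{\mathrm{cov}^*\{F(t_i),F(t_j)\}}{p(1-p)}. \tag{2.2}$$

Suppose that the vector is affiliated. Round its coordinates to a fine grid and weight by the likelihood. By (P1) and (P2) the resulting covariances are nonnegative. Letting the mesh tend to zero shows that (2.2) is nonnegative.

Conversely, suppose that there is no reversal. Take $n$ subjects at each dose, and put
$$q(k)=E\prod_l F(t_l)^{k_l}\{1-F(t_l)\}^{n-k_l}.$$
For $i\ne j$, the difference $q(k+e_i+e_j)q(k)-q(k+e_i)q(k+e_j)$ is a positive multiple of a posterior covariance of $F(t_i)$ and $F(t_j)$. The posterior is that for the outcome $k$ with the $i$th and $j$th groups reduced to size $n-1$. By (2.2) the difference is nonnegative. Hence $k/n$ is affiliated, by (P1) and (P3). As $n\to\infty$ it converges in distribution to $(F(t_1),\dots,F(t_L))$, and (P4) applies. ∎

## 3. COMPARISON OF THE ESTIMATORS UNDER THE DIRICHLET PRIOR

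Let $F$ be a Dirichlet process with parameter $MF_0$, where $M>0$. Put $\beta_i=M\{F_0(t_i)-F_0(t_{i-1})\}$ for $i=1,\dots,L+1$, with $F_0(t_0)=0$ and $F_0(t_{L+1})=1$.

**Theorem 1:** Assume that every $\beta_i$ is positive.

(1) For positive group sizes, the linear Bayes estimator of each $F(t_j)$ is strictly increasing in each $k_i$.

(2) The Bayes estimator has no reversal at these doses, whatever the group sizes, if and only if $\beta_2,\dots,\beta_L\ge1$.

(3) Let all groups have size $n\to\infty$, and let $k_l/n\to\theta_l$, where $0<\theta_1<\dots<\theta_L<1$. Then, for $2\le i\le L$,
$$n^2\{\hat F(t_{i-1}\mid k+e_i)-\hat F(t_{i-1}\mid k)\}\to(\beta_i-1)\frac{\theta_{i-1}(1-\theta_{i-1})}{(\theta_i-\theta_{i-1})^2}. \tag{3.1}$$

PROOF. Let $C$ be the covariance matrix of the $F(t_i)$. The proportions $k_i/n_i$ have covariance matrix $C+D$, where $D$ is diagonal with positive diagonal entries. Their linear Bayes weights are
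$$C(C+D)^{-1}=(C^{-1}+D^{-1})^{-1}D^{-1}.$$
Since $C$ is a multiple of a Brownian bridge covariance, $C^{-1}$ is tridiagonal with negative entries next to the diagonal. The positive definite matrix $C^{-1}+D^{-1}$ has the same form, so all entries of its inverse are positive. This proves (1).

For (3), let $w(x)\propto\prod(x_l-x_{l-1})^{\beta_l-1}$ be the prior density on $0=x_0<x_1<\dots<x_{L+1}=1$. The posterior in (2.2) is a product of beta distributions weighted by $w$. These have means $\mu_l\to\theta_l$, variances $\sigma_l^2\sim\theta_l(1-\theta_l)/n$, and $r$th absolute central moments $O(n^{-r/2})$. Outside a neighbourhood of $\theta$ their joint density is uniformly exponentially small, and $w$ is integrable.

Put $z_l=x_l-\mu_l$ and expand $w$ about $\mu$. Under the product distribution,
$$Ew=w(\mu)+o(1),\qquad E(wz_l)=\sigma_l^2\,\partial_lw(\mu)+O(n^{-3/2}),$$
$$E(wz_{i-1}z_i)=\sigma_{i-1}^2\sigma_i^2\,\partial_{i-1}\partial_iw(\mu)+O(n^{-5/2}).$$
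The posterior covariance is therefore $\sigma_{i-1}^2\sigma_i^2\{\partial_{i-1}\partial_i\log w(\theta)+o(1)\}$, and (2.2) gives (3.1).

The necessity in (2) follows from (3.1). For sufficiency, the function $(y-x)^{\beta-1}I(x<y)$ is MTP$_2$ when $\beta\ge1$. Thus $w$ is MTP$_2$, and Lemma 1 applies. ∎

**Remark:** Some $\beta_i$ with $2\le i\le L$ is less than 1 as soon as $L\ge M+1$. If the true response probabilities are distinct and lie in $(0,1)$, then (3.1) shows that almost surely the observed outcome admits a reversal for all large $n$.

The reversals in (3.1) are small. Others are as large as possible.

**Theorem 2:** Let $F_0$ be continuous, and let $M>0$ and $\eta>0$ be given. There is an assay with four doses in which changing one response from negative to positive lowers the Bayes estimate at one dose from above $1-\eta$ to below $\eta$.

PROOF. Fix an integer $r\ge2$ and put $c=r^{-2}$. For small $\varepsilon$, choose doses with $F_0(t_1)=1/2$, $\beta_2=\beta_4=\varepsilon$ and $\beta_3=c\varepsilon$. Let none of $n$ subjects respond at $t_1$, and let all of $n$ respond at $t_4$.

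As $n\to\infty$, these data force $(F(t_1),F(t_4))$ to $(0,1)$. The normalized increments between $t_1$ and $t_4$ are independent of that pair. Hence the posterior law of $(F(t_2),F(t_3))$ tends to that of $(Wy,y)$, where $W\sim\mathrm{Be}(\varepsilon,c\varepsilon)$ and $y\sim\mathrm{Be}(\varepsilon+c\varepsilon,\varepsilon)$ are independent.

Add one subject at $t_2$ who does not respond, and $r$ subjects at $t_3$ of whom $k_3$ respond. The limiting estimate at $t_2$ is
$$\frac{E\{Wy(1-Wy)\}}{E(1-Wy)},\qquad y\sim\mathrm{Be}(\varepsilon+c\varepsilon+k_3,\ \varepsilon+r-k_3). \tag{3.2}$$
As $\varepsilon\to0$, $W$ tends to a Bernoulli variable with mean $1/(1+c)$. If $k_3=r$, then $y\to1$ and (3.2) tends to 0. If $k_3=r-1$, then $y$ tends to $\mathrm{Be}(r-1,1)$ and (3.2) tends to
$$\frac{r-1}{(r+1)(1+cr)}.$$
Take $r$ large, then $\varepsilon$ small, and then $n$ large. ∎

## 4. DERIVATION OF A RANK INEQUALITY

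We now leave the Dirichlet prior. If $X_i$ has a continuous distribution function $H_i$, we call $U_i=H_i(X_i)$ its rank. Spearman's correlation is $\rho_{ij}=1-6E(U_i-U_j)^2$.

For affiliated normal vectors, a correlation is at least the product of the correlations along any path; see Lauritzen, Uhler and Zwiernik (2019). The following inequality is a distribution-free counterpart. Its second step uses the monotonicity of Markov products studied by Siburg and Strothmann (2021). Its third step adapts the argument for the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2022).

**Theorem 3:** If $(X_1,\dots,X_L)$ is affiliated and has continuous marginal distributions, then
$$1-\rho_{1L}\le4\sum_{i=2}^L(1-\rho_{i-1,i}). \tag{4.1}$$

PROOF. Put $Z_i=\lceil NU_i\rceil/N$. These variables are affiliated and uniform on a grid of $N$ points. For functions on the grid, write $\langle f,g\rangle=N^{-1}\sum_x f(x)g(x)$, and let $u(x)=x$.

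The matrix $K_i(x,y)=\mathrm{pr}(Z_i=y\mid Z_{i-1}=x)$ is doubly stochastic. Both $K_i$ and its transpose $K_i^*$ preserve increasing functions. To see this, restrict the conditioning variable to two adjacent values and use (P2).

First we compare the vector with a Markov chain. For increasing $g$, applying (P2) conditionally on $Z_{i-1}$ gives
$$E\{Z_1g(Z_i)\}\ge E\{Z_1(K_ig)(Z_{i-1})\}.$$
By induction, $E(Z_1Z_L)\ge\langle u,K_2\cdots K_Lu\rangle$.

Next we make the transitions symmetric. For increasing $f$ and $g$, the rearrangement inequality gives $\langle f,K_i^*g\rangle\le\langle f,g\rangle$. We may therefore insert $K_i^*$ after $K_i$, one index at a time, without raising the inner product. With $S_i=K_iK_i^*$, this gives
$$E(Z_1Z_L)\ge\langle u,S_2\cdots S_Lu\rangle. \tag{4.2}$$
Each $S_i$ is symmetric, with eigenvalues in $[0,1]$.

Finally, put $v_1=u$, $v_i=S_iv_{i-1}$ and
$$d=\langle u-v_L,u\rangle=\sum_i\langle(I-S_i)v_{i-1},u\rangle\ge0 .$$
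Since $I-S_i\le I-S_i^2$,
$$\sum_i\langle(I-S_i)v_{i-1},v_{i-1}\rangle\le\|u\|^2-\|v_L\|^2=2d-\|u-v_L\|^2\le2d.$$
The Cauchy–Schwarz inequality now gives $d^2\le2d\sum_i\langle(I-S_i)u,u\rangle$. Moreover,
$$\langle(I-S_i)u,u\rangle=E\,\mathrm{var}(Z_{i-1}\mid Z_i)\le E(Z_i-Z_{i-1})^2.$$
Together with (4.2), these yield
$$E(Z_L-Z_1)^2\le2d\le4\sum_iE(Z_i-Z_{i-1})^2.$$
Let $N\to\infty$. ∎

To use (4.1) we must exclude rare but large changes of rank. Affiliation does this as well. The first bound below compares Spearman's correlation with his footrule; Fuchs and Wang (2026) give another inequality between these two measures.

**Lemma 2:** Let $(U,V)$ be affiliated with uniform marginals on $(0,1)$, and put $h(x)=\mathrm{pr}(U\le x<V)=\mathrm{pr}(V\le x<U)$. Then
$$E(U-V)^2\le2\sqrt3\,\{E(V-U)_+\}^{3/2}, \tag{4.3}$$
$$E(U-V)^2\le\frac4{2-q}\int_0^1h(x)^q\,dx\qquad(1\le q<2). \tag{4.4}$$

PROOF. Put $G(x,y)=\mathrm{pr}(U\le x,V>y)$. For $x<y$, (P2) gives $G(x,y)G(y,x)\le h(x)h(y)$. Also $G(y,x)\ge y-x$. Therefore
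$$(y-x)G(x,y)\le h(x)h(y). \tag{4.5}$$

Let $Y=(V-U)_+$, so that $EY=\int h$. Integrating (4.5) over $x<y$ gives $EY^3/6\le(EY)^2/2$. Hence
$$EY^2\le(EY\,EY^3)^{1/2}\le\sqrt3\,(EY)^{3/2}.$$

For $x<y$ we also have $G(x,y)\le\min\{h(x),h(y)\}\le\{h(x)h(y)\}^{1/2}$. A weighted geometric mean of this bound and (4.5) gives
$$G(x,y)\le\tfrac12\{h(x)^q+h(y)^q\}(y-x)^{1-q}.$$
Thus
$$EY^2=2\iint_{x<y}G\le\frac2{2-q}\int h^q.$$
Interchanging $U$ and $V$ leaves $h$ unchanged. Both bounds therefore hold for $(U-V)_+$ too, and we add them. ∎

**Corollary 1:** Suppose that there is no reversal at $t_1,\dots,t_L$, whatever the group sizes, and that each $F(t_i)$ has a density bounded by $B$. Put $\delta_i=F_0(t_i)-F_0(t_{i-1})$. Then the Spearman correlation of $F(t_1)$ and $F(t_L)$ satisfies
$$1-\rho_{1L}\le48\sqrt3\sum_{i=2}^L(B\delta_i)^{3/2}. \tag{4.6}$$

PROOF. Put $X_i=F(t_i)$. Since $X_{i-1}\le X_i$, we have $H_i\le H_{i-1}$. Therefore
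$$U_i-U_{i-1}\le H_i(X_i)-H_i(X_{i-1})\le B(X_i-X_{i-1}),$$
and $E(U_i-U_{i-1})_+\le B\delta_i$. Apply Lemma 1, (4.1) and (4.3). ∎

For fixed $B$ and $\delta_i=O(1/L)$, the bound is $O(L^{-1/2})$. It holds even if the prior is chosen to suit the doses.

## 5. PRIORS WITHOUT REVERSALS

**Theorem 4:** Let the prior satisfy the following conditions:

(1) $0<F(t)<1$ almost surely for each $t\in T$;

(2) $F_0$ is continuous on $T$;

(3) for each compact interval $J\subset T$ and each $0<a<b<1$, there are $B<\infty$ and $\alpha>1/2$ such that
$$\mathrm{pr}\{F(t)\in I\}\le B|I|^\alpha \tag{5.1}$$
for all $t\in J$ and all intervals $I\subset(a,b)$, where $|I|$ is the length of $I$.

Then there is no reversal in any design if and only if there are a real random variable $U$ and a function $Q(t,u)$, increasing in $u$, such that
$$F(t)=Q(t,U)\quad\text{almost surely, for each }t\in T. \tag{5.2}$$

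We first prove a local statement.

**Lemma 3:** Suppose that there is no reversal with doses in $J=[s,t]$, that $F_0$ is continuous on $J$, and that (5.1) holds on $J$ for given $a,b,B$ and $\alpha>1/2$. Let $F'$ be an independent copy of $F$. Then the event
$$F(s),F(t),F'(s),F'(t)\in(a,b),\qquad\{F(s)-F'(s)\}\{F(t)-F'(t)\}<0$$
has probability zero.

PROOF. We may assume that $\alpha\le1$ and that $\{a<F(s),\,F(t)<b\}$ has positive probability. Condition on this event. By Lemma 1 and (P1), the values of $F$ on $J$ remain affiliated. The increments of the mean grow by at most a constant factor, so the mean remains continuous. After enlarging $B$, (5.1) holds for all intervals $I$.

Take $s=t_1<\dots<t_L=t$. Under the conditional law, let $X_i=F(t_i)$ have rank $U_i$ and quantile function $Q_i$. Put $\delta_i=E(X_i-X_{i-1})$ and $\delta=\max\delta_i$. For $0<x<1$,
$$
\begin{aligned}
h_i(x)&=\mathrm{pr}(U_i\le x<U_{i-1})\\
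&=\mathrm{pr}\{Q_{i-1}(x)<X_{i-1}\le X_i\le Q_i(x)\}\le B\{Q_i(x)-Q_{i-1}(x)\}^\alpha .
\end{aligned}
\tag{5.3}
$$
The quantiles increase with $i$ and lie in $[0,1]$. Hence $\sum_ih_i(x)^{1/\alpha}\le B^{1/\alpha}$.

Each $h_i$ has Lipschitz constant 1 and vanishes at 0 and 1. By (5.3) and Jensen's inequality,
$$(\sup h_i)^2\le\int h_i\le B\delta^\alpha.$$
Choose $q$ with $1/\alpha<q<2$. Then (4.1) and (4.4) give
$$E(U_L-U_1)^2\le\frac{16}{2-q}\sum_i\int h_i^q\le\frac{16}{2-q}\,B^{1/\alpha}(B\delta^\alpha)^{(q-1/\alpha)/2}.$$
The left side does not depend on the partition, and $\delta\to0$ with the mesh. Thus the conditional ranks of $F(s)$ and $F(t)$ agree almost surely. Two independent curves have different ranks almost surely, so they have the same order at $s$ as at $t$. ∎

PROOF OF THEOREM 4. If (5.2) holds, the values of $F$ are affiliated by (P1), and Lemma 1 applies.

Suppose that there is no reversal, and fix $s<t$. Let $a\to0$ and $b\to1$ in Lemma 3. By (1) and (3) the marginals have no atoms. The events $\{F'(s)\le F(s)\}$ and $\{F'(t)\le F(t)\}$ therefore agree almost surely. Their conditional probabilities given $F$ are the ranks of $F(s)$ and $F(t)$. Hence every rank equals the same uniform variable $U$ almost surely. Take $Q(t,\cdot)$ to be the quantile function of $F(t)$. ∎

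For priors with full support, no uniformity in the dose is needed.

**Corollary 2:** Let $F_0$ be continuous on a nondegenerate compact interval $J\subset T$. Assume that

(1) for each $t\in J$, the law of $F(t)$ has a bounded density on some open subinterval of $(0,1)$;

(2) for $s<t$ in $J$, the support of $(F(s),F(t))$ is $\{0\le x\le y\le1\}$.

Then there is a reversal in some design with doses in $J$.

PROOF. For rational $0<a<b<1$ and integer $B$, consider the set of $t\in J$ such that $\mathrm{pr}\{F(t)\in I\}\le B|I|$ for all open intervals $I\subset(a,b)$. This set is closed, because $E|F(t)-F(s)|=|F_0(t)-F_0(s)|$. These countably many sets cover $J$. By Baire's theorem, one of them contains an interval $[s,t]$ with $s<t$. By (2), the event in Lemma 3 has positive probability, so there must be a reversal. ∎

**Remark:** Theorem 4 also applies to parametric priors. Let $\mathrm{logit}\,F(t)=\gamma(t-\mu)$ on the real line, where $\mu$ is normal and $\gamma>0$ is independent of $\mu$, with $E(1/\gamma)<\infty$. The conditions hold with $\alpha=1$. Curves with different slopes cross, so reversals are absent only when $\gamma$ is constant.

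## 6. SHARPNESS OF THE RESULTS

**Theorem 5:** Each of the following exists.

(a) A prior without reversals which satisfies conditions (1) and (3) of Theorem 4, with $\alpha=1$, and for which every $(F(t_1),\dots,F(t_L))$ has full support in the ordered simplex.

(b) For each $0<\alpha<1/2$, a prior on Lipschitz curves, without reversals, which satisfies conditions (1) and (2) and inequality (5.1), but not (5.2).

(c) For arbitrarily large $L$, a prior satisfying the assumptions of Corollary 1, with $B\le4$, $\delta_i\le1/(L-1)$ and $1-\rho_{1L}\ge(2L)^{-1/2}$.

We need two preparations. A *redrawing chain* is a finite Markov chain that starts from the uniform law on $(0,1)$. At each step its value is redrawn uniformly from the cell containing it, in a prescribed finite partition into intervals. The transition density $\sum_I 1_I(x)1_I(y)/|I|$ satisfies (2.1), so the chain is affiliated.

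Let $P_m$ be the projection in $L^2(0,1)$ that averages over $m$ equal cells. Put $u(x)=x-1/2$ and $\lambda=1-2/\{m(m+1)\}$.

**Lemma 4:** For $m\ge2$, we have $P_mP_{m+1}P_mu=\lambda P_mu$. Every $f$ with mean zero satisfies
$$\|f\|\le(m+1)\big(\|f-P_mf\|+\|f-P_{m+1}f\|\big). \tag{6.1}$$

PROOF. Number the cells of the two partitions by $i=1,\dots,m$ and $j=0,\dots,m$. Cell $j$ of the second partition has a fraction $j/m$ in cell $j$ of the first, and the rest in cell $j+1$. Cell $i$ of the first has a fraction $i/(m+1)$ in cell $i$ of the second, and the rest in cell $i-1$.

The two averagings thus preserve affine functions of the index, and multiply their slopes by $(m-1)/m$ and $(m+2)/(m+1)$. The product is $\lambda$. Since means are preserved, the first assertion follows.

On the range of $P_m$, the operator $P_mP_{m+1}$ is a symmetric tridiagonal stochastic matrix with positive entries next to the diagonal. Its eigenvector $P_mu$ changes sign once, so $\lambda$ is its second largest eigenvalue. For $g=P_mf$ it follows that
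$$\|g-P_{m+1}f\|^2\ge\|g-P_{m+1}g\|^2\ge(1-\lambda)\|g\|^2\ge\|g\|^2/m^2.$$
The triangle inequality gives (6.1). ∎

PROOF OF THEOREM 5. (a) Enumerate the rationals in $T=(0,1)$ as $q_1,q_2,\dots$, and let $\xi_j$ be independent standard exponential variables. Put
$$F(t)=1-\exp\Big(-\sum_{q_j\le t}2^{-j}\xi_j\Big)\quad(t<1),\qquad F(1)=1.$$
The partial sums of finitely many independent exponential variables have an MTP$_2$ density. By (P1), (P4) and Lemma 1, there is no reversal.

On a compact interval of doses the sum contains a fixed exponential term, so its density is uniformly bounded. This gives conditions (1) and (3). The sums over disjoint intervals are independent, each with support $[0,\infty)$, which gives full support.

(b) Call a process $X(t)$, $0\le t\le\tau$, a *mixer* if it has the following properties.

- Its paths are increasing, with Lipschitz constant at most 1, and $\ell(t)\le X(t)\le\ell(t)+1$ for a nonrandom $\ell$ with $\ell(0)=0$.
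- Each $X(t)$ is an increasing function of one member of a redrawing chain $V_0,\dots,V_N$, with $X(0)=V_0$ and $X(\tau)=\ell(\tau)+V_N$.
- The operator $f\mapsto E\{f(V_N)\mid V_0\}$ has norm at most $1/2$ on functions with mean zero.

A mixer of level 0, with $\tau=2$, is given by $X(t)=t+(1-t)V_0$ for $t\le1$ and $X(t)=1+(t-1)V_1$ for $t\ge1$. Here $V_0$ and $V_1$ are independent.

Fix $m\ge3$, and put $R=6(m+1)^2$ and $\varepsilon=1/(2R)$. Given a mixer of level $n$ and duration $\tau_n$, define a *sweep* with $c$ cells, where $c$ is $m$ or $m+1$. Divide the current unit interval into $c$ equal cells, and carry out three operations.

1. In unit time, contract each cell linearly towards its right end until its length is $\varepsilon$.
2. In each contracted cell, run the given mixer with time and space scaled by $\varepsilon$.
3. In unit time, expand each cell linearly from its left end to length $1/c$.

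At all times the cells have length at most $1/c$ and are translates of one another by multiples of $1/c$. They therefore stay in order and lie in a unit interval, which they fill at the end.

The process of level $n+1$ consists of $R$ sweeps, with $c$ alternating between $m+1$ and $m$. It has the first two properties of a mixer. Its duration is $\tau_{n+1}=2R+\tau_n/2$, so $\tau_n\le4R$ for every $n$.

To check the third property, let $A_c$ be the operator of a sweep. It fixes the range of $P_c$. It maps the orthogonal complement into itself, with norm at most $1/2$. For $f$ with mean zero, put
$$f_1=A_mf,\quad f_2=A_{m+1}f_1,\quad a=\|f-P_mf\|,\quad b=\|f_1-P_{m+1}f_1\|.$$
Then $\|f\|^2\ge\|f_2\|^2+\tfrac34(a^2+b^2)$. Applying (6.1) to $f_1$ gives
$$\|f_2\|^2\le\|f_1\|^2\le(m+1)^2(a/2+b)^2\le\tfrac54(m+1)^2(a^2+b^2).$$
Each pair of sweeps thus divides the squared norm by at least $1+3/\{5(m+1)^2\}$. The $3(m+1)^2$ pairs divide it by at least 4, as required.

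We next show that at level $n$, for every $t$,
$$\mathrm{pr}\{X(t)\in I\}\le(2/m)^j\quad\text{if }|I|\le\varepsilon^j,\ 0\le j\le n. \tag{6.2}$$
The case $j=0$ is trivial. For $j\ge1$, the interval $I$ meets at most two cells, each of probability at most $1/m$. Given the cell, $X(t)$ is either uniform on an interval of length at least $\varepsilon$ or a scaled value of the preceding mixer. By induction on $n$, the conditional probability of $I$ is at most $(2/m)^{j-1}$ in both cases. This proves (6.2).

Hold each mixer constant from $\tau_n$ to $4R$. By the Arzelà–Ascoli theorem, a subsequence converges in law to an increasing Lipschitz process $X$ on $T=[0,4R]$. Its values are affiliated by (P4). It satisfies (6.2) for all $j$ and all open intervals. Hence it satisfies a bound of the form (5.1) with exponent
$$\frac{\log(m/2)}{\log\{12(m+1)^2\}},$$
which exceeds $\alpha$ for large $m$.

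The variables $X(0)$ and $X(4R)$ are uniform on unit intervals and have correlation at most $1/2$. They are therefore not increasing functions of a single variable. Put $F(t)=\{1+X(t)\}/(4R+3)$ on $T$, and extend it linearly to 0 at $-1$ and to 1 at $4R+1$.

(c) Let $X_1$ be uniform on $(0,1)$. A *pass* with $c$ cells consists of $c$ steps, which treat the equal cells of the current unit interval from right to left. At each step, a value in the cell being treated is redrawn uniformly from the vacant interval of length $1/c$ immediately to its right. Other values are unchanged.

The successive values $X_i$ increase, have densities at most 1, and gain $c^{-2}$ in mean at each step. Their ranks are redrawn within one cell and are unchanged outside it. The chain of ranks is thus a limit of redrawing chains, so the $X_i$ are affiliated.

For $m\ge2$, make $2m+1$ passes with $c=m,m+1,m,\dots,m$. Then $L-1=2m(m+1)$, and all values lie in $(0,B)$ with $B=3+1/m$. Let $F$ be a step function with $F(t_i)=X_i/B$. Its marginal densities at the doses are at most $B$, and $\delta_i\le1/(3m^2)\le1/(L-1)$. By Lemma 4,
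$$\rho_{1L}=\frac{\langle u,(P_mP_{m+1})^mP_mu\rangle}{\|u\|^2}\le\lambda^m\le e^{-1/m}\le1-\frac1{2m}\le1-(2L)^{-1/2}.\qquad∎$$

## 7. NUMERICAL EXAMPLE

Large reversals can occur in small assays. Take a Dirichlet prior with $F_0(t_1)=0.49$ and $F_0(t_2)=0.51$. One subject is treated at $t_1$ and does not respond. Ten are treated at $t_2$, and $k_2$ of them respond.

The Bayes estimate at $t_1$ is the ratio in (3.2), now with $W\sim\mathrm{Be}(\beta_1,\beta_2)$ and $y\sim\mathrm{Be}(\beta_1+\beta_2+k_2,\ \beta_3+10-k_2)$. Table 1 compares it with the linear Bayes estimate. The tenth response lowers the Bayes estimate by about 0.07 when $M=1$, and by about 0.46 when $M=0.1$.

**Table 1. Estimates of $F(t_1)$**

| $M$ | Linear Bayes, $k_2=9$ | Linear Bayes, $k_2=10$ | Bayes, $k_2=9$ | Bayes, $k_2=10$ |
|---|---|---|---|---|
| 10 | 0.643 | 0.688 | 0.639 | 0.683 |
| 1 | 0.716 | 0.791 | 0.666 | 0.599 |
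| 0.1 | 0.463 | 0.514 | 0.596 | 0.137 |

## 8. CONCLUSIONS

Under the Dirichlet prior, the linear Bayes estimator is monotone in the responses but not always in the dose. The Bayes estimator is monotone in the dose but not always in the responses. Within the class of priors in Theorem 4, the second defect can be removed from all designs only by adopting an ordered one-parameter model. That conclusion fails if the prior mean may have dense jumps, or if the Hölder exponent is less than $1/2$.

The boundary exponent $1/2$ is not settled here. For general priors our results establish that reversals exist, but give no lower bound on their size or probability.

## REFERENCES

Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* 2, 1152–1174.

Cheung, Y.K. (2005). Coherence principles in dose-finding studies. *Biometrika* 92, 863–873.

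Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Fuchs, S. and Wang, Y. (2026). An MTP$_2$ property for conditional distributions. arXiv:2607.24394.

Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 052331.

Hooker, G. (2010). On separable tests, correlated priors, and paradoxical results in multidimensional item response theory. *Psychometrika* 75, 694–707.

Hooker, G., Finkelman, M. and Schwartzman, A. (2009). Paradoxical results in multidimensional item response theory. *Psychometrika* 74, 419–442.

Jordan, P. and Spiess, M. (2012). Generalizations of paradoxical results in multidimensional item response theory. *Psychometrika* 77, 127–152.

Junker, B.W. and Ellis, J.L. (1997). A characterization of monotone unidimensional latent variable models. *Ann. Statist.* 25, 1327–1343.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10, 467–498.

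Kuo, L. (1988). Linear Bayes estimators of the potency curve in bioassay. *Biometrika* 75, 91–96. Report version: AFOSR-TR-87-1083.

Lauritzen, S., Uhler, C. and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.* 47, 1835–1863.

Milgrom, P.R. and Weber, R.J. (1982). A theory of auctions and competitive bidding. *Econometrica* 50, 1089–1122.

O'Donnell, R. and Venkateswaran, R. (2022). The quantum union bound made easy. In *Symposium on Simplicity in Algorithms*. Philadelphia: SIAM.

O'Quigley, J., Pepe, M. and Fisher, L. (1990). Continual reassessment method: a practical design for phase 1 clinical trials in cancer. *Biometrics* 46, 33–48.

Siburg, K.F. and Strothmann, C. (2021). Stochastic monotonicity and the Markov product for copulas. *J. Math. Anal. Appl.* 503. arXiv:2012.08324.
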